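# A Local Lemma for Boolean Games with One Bit of Feedback

Claude

*Autonomous unpublished manuscript*

**Keywords:** Boolean Games, Pure Nash Equilibria, Decentralized Learning, Lovász Local Lemma.

**Abstract:** We study Boolean games in which an agent learns one bit per round, namely whether all the goals it influences are satisfied. Suppose that each goal fails with probability at most $p$ under random play and shares relevant agents with at most $d$ goals, where $p(2d)^{10}\le 1$. We give a rule with which $n$ such agents settle on a Pareto optimal pure Nash equilibrium in $O(d^3\log n)$ rounds with high probability. The agents need a common clock, the bound $d$ and, in order to stop experimenting, a polynomial upper bound on $n$. The dependence on $n$ is optimal. In contrast, win-stay lose-shift rules that use only this bit can need exponentially many rounds in $n$, even when $p$ is exponentially small in $d$. This holds for every memoryless rule shared by all agents, and for every rule in which a losing agent plays each truth value with at least a fixed positive probability.

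## 1 INTRODUCTION

In a Boolean game (BG), every agent controls some propositional variables and wants a formula to be true (Harrenstein et al., 2001; Bonzon et al., 2006). De Clercq et al. (2014) asked how agents can reach a Pareto optimal pure Nash equilibrium (PNE) with little communication and without disclosing their goals. In their algorithm, Win-Stay Lose-probabilistic-Shift (WSLpS), an agent keeps its strategy while the agents it affects are satisfied, and otherwise may change it at random. They proved convergence for suitable parameters when the goals are jointly satisfiable, and studied the speed experimentally.

Joint satisfiability is NP-complete, so a guarantee of speed needs a further assumption. A natural one comes from the Lovász Local Lemma: each goal rarely fails under random play, and interacts with few other goals. Efficient algorithms are known under this assumption, but they use the identity of the failed goals. The next example shows why an anonymous complaint is harder to act on.

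**Example 1**
Each of $m$ musicians decides whether to rehearse ($b_j$), and each of $m$ residents decides whether to go to the pub ($y_j$). Resident $j$ has the goal $\neg(b_1\wedge\dots\wedge b_m\wedge\neg y_j)$, i.e. not to be at home while the whole band plays. The landlord wants fewer than 60% of the residents in the pub. Under random play, every goal fails with probability exponentially small in $m$.

Suppose that the whole band plays, and that everyone involved in a failed goal tosses a coin for the next evening. The residents who were in the pub return, and about half of the others join them. Now about 75% of the residents are in the pub. Repairing one unlikely failure has made another one almost certain.

We give each agent only its *success bit*, which tells it whether all the goals it influences are satisfied. It does not learn which goals failed, how many failed, or what anyone else played. This is also the feedback in the decentralized constraint satisfaction model of Duffy et al. (2013). Let $p$ bound the failure probability of a goal, and let $d$ bound the number of goals with which it shares a relevant agent. We prove two results.

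- **The success bit suffices.** If $p(2d)^{10}\le1$, synchronized agents who know $d$ and a polynomial bound on $n$ can settle on a Pareto optimal PNE in $O(d^3\log n)$ rounds with high probability (Theorem 3.5). The goals are otherwise arbitrary. In our rule the losers temporarily stay and the winners shift.
- **The usual win-stay rules fail.** The effect in Example 1 can sustain itself for exponential time, even if $p\le2^{-cd}$ for a constant $c>0$ (Theorem 4.3). This covers every memoryless win-stay rule on the success bit that is shared by all agents. It also covers the algorithm of Duffy et al. with any fixed parameters.

Section 2 fixes the model. Section 3 presents and analyzes the new rule, and Section 4 treats win-stay rules. Section 5 compares the results with earlier work, and Section 6 lists what remains open.

## 2 PRELIMINARIES

We first describe the games and then the information available to the agents.

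### 2.1 Boolean Games

**Definition 2.1 (Boolean game (Bonzon et al., 2006))**
*A BG $G=(N,V,\pi,\Phi)$ consists of agents $N=\{1,\dots,n\}$, propositional variables $V$, a partition $\pi=(\pi_1,\dots,\pi_n)$ of $V$, and goals $\Phi=(\varphi_1,\dots,\varphi_n)$, which are formulas over $V$. A strategy of agent $i$ is a truth assignment $x_i$ to $\pi_i$. In the profile $x=(x_1,\dots,x_n)$, agent $i$ has utility 1 if $x\models\varphi_i$ and 0 otherwise.*

A *solution* is a profile that satisfies every goal. If a solution exists, the solutions are exactly the Pareto optimal PNEs.

We refer to a goal by its index $g$. The set $RA(g)$ of *relevant agents* consists of the agents controlling a variable on which $\varphi_g$ depends. For a set $W$ of goals, put $RA(W)=\bigcup_{g\in W}RA(g)$. Two goals *overlap* if they have a common relevant agent, and $\Gamma(W)$ is the set of goals that overlap a goal in $W$. Distances between goals are measured in the overlap graph. A set of goals is *independent* if no two of them overlap.

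**Definition 2.2 ($(p,d)$-game)**
*Let $0<p<1$ and let $d\ge2$ be an integer. A BG is a $(p,d)$-game if every goal is false in a uniformly random profile with probability at most $p$, and overlaps at most $d$ goals, itself included.*

In such a game, goals without relevant agents are tautologies, and we ignore them. At most $d^j$ goals lie within distance $j$ of a given goal. An independent set of $r$ goals fails entirely with probability at most $p^r$. The Local Lemma (Erdős and Lovász, 1975), in its usual symmetric form, guarantees a solution when $epd\le1$.

### 2.2 One-Bit Rules

Let $U(x)$ be the set of goals that are false in $x$, and let $L(x)=RA(U(x))$. Play proceeds in synchronous rounds. When $x$ is played, the agents in $L(x)$ *lose* and all others *win*. Winning is the success function of De Clercq et al. (2014), evaluated on the whole neighbourhood. It concerns the goals that an agent influences, which need not include its own.

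**Definition 2.3 (One-bit rule)**
*In a one-bit rule, an agent chooses each strategy using only its private coin tosses and its own past wins and losses. The rule is win-stay if an agent that wins always repeats its strategy in the next round.*

The simplest example is *Win-Stay Lose-Redraw* (WSLR). The first profile is uniformly random, and after each round every loser draws a new uniformly random strategy.

## 3 APPLYING LOSE-STAY WIN-SHIFT TO BGs

The bias in Example 1 would disappear if the residents in the pub also tossed a coin. They can discover that they should by trying other strategies while the band keeps playing. The following rule is built on this observation.

**Definition 3.1 (Lose-Stay Win-Shift, LSWS)**
*Fix an integer $R\ge0$. Every agent $i$ stores a committed strategy $x_i$, initially uniformly random. Play consists of phases of $2R+1$ rounds.*

1. *Every agent plays $x_i$. Losers become alarmed and winners become calm.*
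2. *In each stage $s=1,\dots,R$, every agent draws a new uniformly random strategy $z_i^s$, and two rounds are played.*
   - *Control round: every agent plays $z_i^s$.*
   - *Test round: alarmed agents play $x_i$ and calm agents play $z_i^s$.*

   *A calm agent that wins the control round and loses the test round becomes alarmed.*
3. *Every alarmed agent replaces $x_i$ by a new uniformly random strategy.*

An agent stores two strategies, two bits and a round counter. For $R=0$ the rule is WSLR. If the committed profile is a solution, then nobody is alarmed in step 1 and every test round repeats its control round. Hence a committed solution never changes.

We first analyze a single phase. Let $x,z^1,\dots,z^R$ be independent uniform profiles. For any set $W$ of goals, the *trial from $W$* is defined by $A_0=RA(W)$ and, for $s=1,\dots,R$,

$$
h_i^s=\begin{cases}x_i& \text{if } i\in A_{s-1},\\ z_i^s&\text{otherwise,}\end{cases}
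\qquad
A_s=A_{s-1}\cup\big(L(h^s)\setminus L(z^s)\big).
$$

An actual phase is the trial from $U(x)$. Fixing $W$ in advance has the following benefit.

**Lemma 3.1**
*Fix $W$ and a map $\tau:N\to\{1,\dots,R\}$. In the trial from $W$, the profile $y$ given by $y_i=h_i^{\tau(i)}$ is uniformly distributed.*

*Proof.* Put $A_{-1}=\emptyset$. At step $s$, reveal $z^s$ and the strategies $x_i$ with $i\in A_{s-1}\setminus A_{s-2}$. The set $A_{s-1}$ is determined by the earlier steps. So, given those steps, the newly revealed strategies are independent and uniform.

Call $i$ *due* at step $s$ in either of two cases:

- $s\le\tau(i)$ and $i\in A_{s-1}\setminus A_{s-2}$, in which case $y_i=x_i$;
- $s=\tau(i)$ and $i\notin A_{s-1}$, in which case $y_i=z_i^s$.

Each agent is due exactly once, and $y_i$ is first revealed at that step. The earlier steps determine which agents are due and which case applies. Thus, for any profile $a$, the product of $2^{|\pi_i|}\mathbf 1[y_i=a_i]$ over the agents due up to step $s$ is a martingale starting at 1. Taking $s=R$ gives $P(y=a)=2^{-|V|}$. □

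There can be exponentially many, in $d$, possible sets of failed goals around a single goal. We need to sum over these sets while paying only a polynomial factor.

**Definition 3.2 (Pattern, weight)**
*A pattern is a nonempty independent set $J$ of goals with labels $\sigma:J\to\{0,\dots,R\}$. Let $J_0$ contain the goals with label 0, and let $J_1=J\setminus J_0$. A set $W$ of goals is admissible for $J$ if $J_0\subseteq W\subseteq\Gamma(J_0)$ and no goal in $J_1$ overlaps a goal in $W$. Let $E(J,W)$ be the event that, in the trial from $W$,*

*(a) the goals $g\in U(x)$ with $RA(g)\subseteq A_R$ are exactly those in $W$, and*

*(b) every $g\in J_1$ is false in $h^{\sigma(g)}$.*

*The weight of $J$ is $w(J)=\sum_W P(E(J,W))$, where $W$ ranges over the admissible sets.*

The events $E(J,W)$ need not be disjoint. The key to bounding their sum is that, in most stages, the test profile almost determines $W$.

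**Lemma 3.2**
*In a $(p,d)$-game with $p(2d)^{10}\le1$ and with $R=4d^3$, every pattern satisfies $w(J)\le(3edp)^{|J|}$.*

*Proof.* Let $r=|J|$ and $Q=\Gamma(J_0)$, so that $|Q|\le dr$. Call a pair $(g,s)$ with $g\in Q$ *masked* if $g$ overlaps a goal in $U(z^s)$. Let $\mathcal B$ be the event that more than $d^3r$ pairs are masked.

*Many masked pairs.* For each stage $s$, choose a maximal independent subset of $\Gamma(Q)\cap U(z^s)$. If $(g,s)$ is masked, then $g$ is within distance 2 of a goal chosen for $s$. On $\mathcal B$, more than $dr$ goal–stage pairs are therefore chosen, out of at most $Rd^2r$ candidates. Different stages are independent, so

$$
P(\mathcal B)\le\binom{Rd^2r}{dr}p^{dr}\le(4ed^4p)^{dr}.
$$

There are at most $2^{dr}$ admissible sets. Using $d\ge2$ and $64ed^7p\le1$, we obtain

$$
\sum_W P(E(J,W)\cap\mathcal B)\le(8ed^4p)^{dr}\le(8ed^4p)^{2r}\le(edp)^r. \tag{1}
$$

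*Few masked pairs.* Fix an admissible $W$, and in its trial put $X_s=(U(h^s)\cap Q)\setminus W$. Suppose that $E(J,W)$ holds and $\mathcal B$ does not. If $g\in X_s$ and $(g,s)$ is not masked, then $RA(g)\subseteq A_s$. By (a), $g$ is true in $x$, and hence in every later test round. Each goal therefore lies in $X_s$ for at most one unmasked stage, which gives

$$
\sum_{s=1}^R|X_s|\le dr+d^3r\le Rr/2 .
$$

So at least half of the stages have $|X_s|\le r$, and

$$
P(E(J,W)\setminus\mathcal B)\le\frac2R\sum_{s=1}^R P\big(E(J,W),\ |X_s|\le r\big). \tag{2}
$$

Fix $s$. Put $\tau(i)=\sigma(g)$ if $i\in RA(g)$ for some $g\in J_1$, and $\tau(i)=s$ otherwise. Let $y$ be the profile of Lemma 3.1. Let $Q'$ consist of the goals in $Q$ that overlap no goal in $J_1$. Then $W\subseteq Q'$, and $Q'$ does not depend on $W$.

The profile $y$ agrees with $x$ on $RA(W)$, with $h^s$ on $RA(Q')$, and with $h^{\sigma(g)}$ on $RA(g)$ for each $g\in J_1$. Hence, if $E(J,W)$ holds and $|X_s|\le r$, then $y$ lies in the fixed set of profiles

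$$
Y_W=\big\{a:\ J\subseteq U(a),\ \ W\subseteq U(a)\cap Q',\ \ |(U(a)\cap Q')\setminus W|\le r\big\}.
$$

By Lemma 3.1, this has probability at most $\mu(Y_W)$, where $\mu$ is the uniform measure.

A profile $a$ lies in some $Y_W$ only if $J\subseteq U(a)$. In that case $W$ is obtained from $U(a)\cap Q'$ by deleting at most $r$ goals. Therefore

$$
\sum_W\mu(Y_W)\le p^r\sum_{j\le r}\binom{dr}{j}\le(edp)^r .
$$

Summing (2) over $W$ and adding (1) gives $w(J)\le3(edp)^r\le(3edp)^r$. □

Next we attach a pattern to an actual phase, for arbitrary $R\ge0$. Put $K_0=U(x)$ and $K_s=U(h^s)\setminus U(z^s)$ for $s\ge1$, and let $K=K_0\cup\dots\cup K_R$. We have

$$
L(h^s)\setminus L(z^s)=RA(K_s)\setminus L(z^s),
\qquad\text{and so}\qquad
A_s\subseteq RA(K_0\cup\dots\cup K_s). \tag{3}
$$

Choose a maximal independent subset $I_0$ of $K_0$ and give its goals label 0. Choose a maximal independent subset $I_1$ of $K\setminus\Gamma(K_0)$, and label each $g\in I_1$ with a stage $s$ such that $g\in K_s$. All choices follow a fixed tie-breaking rule. We call $I=I_0\cup I_1$ the *skeleton* of the phase. By maximality, every goal in $K$ is within distance 2 of $I$.

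**Lemma 3.3**
*Let $J$ be a nonempty subset of the skeleton $I$, at distance at least 7 from $I\setminus J$. Let $K_J$ consist of the goals in $K$ within distance 2 of $J$, and let $W=K_0\cap K_J$. Then $W$ is admissible for $J$, the event $E(J,W)$ holds, and the trial from $W$ ends with the alarmed set $A_R\cap RA(K_J)$.*

*Proof.* The sets $K_J$ and $K\setminus K_J$ are at distance at least 3, so no goal overlaps a member of each. Put $B=RA(K_J)$, and mark the objects of the trial from $W$ with primes. We show by induction that $A'_s=A_s\cap B$. For $s=0$ this holds because $RA(K_0\setminus W)$ is disjoint from $B$.

Assume it for $s-1$, and consider any goal $g$. If $RA(g)$ is disjoint from $B$, then $h'^s=z^s$ on $RA(g)$. If $RA(g)$ meets $B$, then it is disjoint from $RA(K\setminus K_J)$. By (3), $RA(g)\cap A_{s-1}\subseteq B$, and so $h'^s=h^s$ on $RA(g)$. It follows that $U(h'^s)\setminus U(z^s)=K_s\cap K_J$. The first identity in (3), applied to both trials, completes the induction.

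Every goal in $W$ overlaps a goal in $I_0$. That goal is within distance 3 of $J$ and thus belongs to $J_0$. The other admissibility conditions hold by construction.

A goal $g\in U(x)$ with $RA(g)\subseteq A'_R\subseteq B$ belongs to $K_J$, and hence to $W$. Conversely, $W\subseteq U(x)$ and $RA(W)=A'_0$. This proves (a). Condition (b) holds because $h'^s=h^s$ on $RA(g)$ for all $g\in J$. □

We now combine the phases. Let $x^t$ be the committed profile at the start of phase $t=1,2,\dots$

**Lemma 3.4**
*Consider LSWS with any $R\ge0$ on a $(p,d)$-game. Suppose that $w(J)\le\omega^{|J|}$ for all patterns, and that $16(R+1)d^6\omega\le q\le0.6$. Then, for every $T\ge1$, the probability that $x^T$ is not a solution is at most $nq^T$.*

*Proof.* Form a graph whose vertices are the triples $(g,t,\sigma)$ such that $t\le T$ and $g$ has label $\sigma$ in the skeleton of phase $t$. Join two triples if their goals are within distance 6, whatever their phases. If $x^T$ is not a solution, some component contains a triple of phase $T$. We count the possible such components, and then bound the probability of each.

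*Counting.* Call an edge *tight* if its two phases differ by at most 1. We claim that every triple is joined to a triple of phase 1 by tight edges.

A goal in $K_s$ with $s\ge1$ has a relevant agent in $A_{s-1}$. By (3), it overlaps a goal in $K_{s'}$ for some $s'<s$. A goal that is false in $x^t$ with $t>1$ has a relevant agent that redrew in phase $t-1$. Otherwise it would have been false in $x^{t-1}$, and all its relevant agents would have redrawn. So it overlaps a goal in the set $K$ of phase $t-1$.

These two facts give a chain of overlapping goals leading back to phase 1. Replace every goal after the first by a skeleton goal of the same phase within distance 2. Consecutive goals are then within distance 5, which proves the claim.

A component containing a triple of phase $T$ therefore meets all phases $1,\dots,T$, and has size $r\ge T$. Call its maximal subsets connected by tight edges its *parts*. Choose a rooted spanning tree of the component that contains a spanning tree of each part. Record:

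- the shape of the tree, with at most $4^{r-1}$ possibilities;
- the goal and label of the root, with at most $n(R+1)$ possibilities;
- for each other vertex, its goal given its parent's goal, and its label, with at most $d^6(R+1)$ possibilities;
- for each edge, either the phase difference $-1$, $0$ or $1$, or the fact that it is not tight.

These data determine the phases within each part up to a shift. The shift is also determined, because the smallest phase in each part is 1. So the number of possible components of size $r$ is at most

$$
n(R+1)\big(16(R+1)d^6\big)^{r-1}. \tag{4}
$$

*Probability.* Fix a candidate $\mathcal C$ of size $r$, and let $J^t$ be its pattern in phase $t$. Draw in advance independent uniform strategies $\xi_i^0,\xi_i^1,\dots$, where $\xi_i^j$ is the committed strategy of agent $i$ after $j$ redraws.

Suppose that $\mathcal C$ is a component. Lemma 3.3 then applies to each $J^t$. It yields an admissible set $W^t$ such that $E(J^t,W^t)$ holds in phase $t$. Let $A^t$ be the final alarmed set of the corresponding trial. All agents in $A^t$ redraw in phase $t$.

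Conversely, suppose that $i\in A^t$ redrew in a phase $t'<t$. Then $i\in RA(g')$ for some $g'$ in the set $K$ of phase $t'$. A skeleton goal of that phase within distance 2 of $g'$ is within distance $2+1+2$ of $J^t$, so it belongs to $J^{t'}$. By Lemma 3.3, $i\in A^{t'}$. We conclude that

$$
x_i^t=\xi_i^{\,|\{t'<t\ :\ i\in A^{t'}\}|}\qquad\text{for all } i\in A^t. \tag{5}
$$

The event $E(J,W)\cap\{A_R=A\}$ depends on $x$ only through the strategies of the agents in $A$. Fix the sequence $(W^t,A^t)_{t\le T}$, and substitute (5) into the event for each phase. The resulting $T$ events involve disjoint sets of entries $\xi_i^j$, and the profiles $z^s$ of different phases. They are therefore independent, and each has the same probability as in a trial with uniform inputs. Summing over all sequences gives

$$
P(\mathcal C\text{ is a component})\le\prod_{t=1}^T\sum_{W}\sum_{A}P\big(E(J^t,W),\,A_R=A\big)=\prod_{t=1}^T w(J^t)\le\omega^r .
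$$

Together with (4), the total probability is at most $\frac{n}{16d^6}\sum_{r\ge T}q^r\le nq^T$. □

**Theorem 3.5**
*Let $G$ be a $(p,d)$-game with $p(2d)^{10}\le1$. Run LSWS with $R=4d^3$, and put $q=540\,d^{10}p$, so that $q<0.53$.*

*(i) For every $T\ge1$, with probability at least $1-nq^T$ the committed profile $x^T$ is a solution, and hence a Pareto optimal PNE, and never changes again.*

*(ii) Let $\bar n\ge n$, $0<\varepsilon\le\frac12$ and $T\ge\log(\bar n/\varepsilon)/\log(1/q)$. Suppose that after $T$ phases the agents continue with WSLR from their committed strategies. Then play converges to a Pareto optimal PNE with probability 1. With probability at least $1-\varepsilon$, it is constant after $(8d^3+1)T$ rounds.*

*In particular, the choice $T=\lceil2\ln(\bar n/\varepsilon)\rceil$ gives $O(d^3\log(\bar n/\varepsilon))$ rounds.*

*Proof.* By Lemma 3.2 we may take $\omega=3edp$. Since $R+1\le\frac{33}{8}d^3$, we have $16(R+1)d^6\omega\le198e\,d^{10}p\le q$. Lemma 3.4 now gives (i) and the time bound in (ii).

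For convergence with probability 1, we use the argument of De Clercq et al. (2014, Proposition 3.3). By (i) a solution $x^*$ exists. In each round of WSLR, all losers draw their strategies in $x^*$ with probability at least $2^{-|V|}$. Unless the profile is already a solution, this increases the number of agents that agree with $x^*$. So from every profile, a solution is reached within $n$ rounds with probability at least $2^{-n|V|}$. □

The proof does not use that strategies are truth assignments, or that goals belong to agents. It applies to any finite constraint satisfaction problem in which each variable samples from its own distribution. In the probability bounds, $n$ is then the number of constraints.

For fixed $d$ and $\varepsilon$, and $\bar n$ polynomial in $n$, the theorem gives $O(1+\log n/\log(1/p))$ rounds. This cannot be improved.

**Proposition 3.6**
*Let $p\le\frac12$ be a power of $\frac12$, and let $t\le\log n/(2\log(2/p))$ be a positive integer. For any one-bit rules there is a $(p,2)$-game with $n$ agents in which a solution is played during the first $t$ rounds with probability at most $e^{-\sqrt n}$.*

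*Proof.* Give each agent $b$ variables, where $p2^b\ge2t$. Let its goal depend only on these variables and be false on a uniformly random set of $p2^b$ strategies, independently for different agents. Fix all coin tosses. While an agent keeps losing it follows a fixed sequence of strategies, so it loses its first $t$ rounds with probability at least $(p/2)^t\ge n^{-1/2}$. These events are independent, so with probability at least $1-e^{-\sqrt n}$ one of them occurs. Averaging yields a single game with the same bound. □

## 4 LIMITS OF WIN-STAY RULES

Without test rounds, our analysis needs $p$ to be exponentially small in $d$.

**Proposition 4.1**
*In a $(p,d)$-game with $32\,d^62^dp\le1$, WSLR plays a solution in round $T$ with probability at least $1-n2^{-T}$.*

*Proof.* Take $R=0$. A pattern $J$ of size $r$ has at most $2^{dr}$ admissible sets, and each $E(J,W)$ implies $J\subseteq U(x)$. Apply Lemma 3.4 with $\omega=2^dp$ and $q=\frac12$. □

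We now show that an exponential condition is necessary. For the rest of this section, every agent controls one variable and the initial profile is uniformly random. We write 0 and 1 for the truth values, and number the rounds from 0.

**Definition 4.1**
*A win-stay one-bit rule is memoryless if there are $\beta_0,\beta_1\in[0,1]$, common to all agents, such that a loser with value $v$ flips it with probability $\beta_v$. For $\gamma>0$, it is $\gamma$-restless if, whatever its history, a loser plays each value in the next round with probability at least $\gamma$.*

Restless agents may use different rules and unbounded memory. In the memoryless case we may assume $\beta_0\ge\beta_1$, by exchanging the truth values in the construction below.

**The game.** We use a standard fact on expanders (Hoory et al., 2006). There is a constant $D$ such that, for arbitrarily large $M$, some graph $H$ on $M$ vertices has these two properties:

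- the closed neighbourhood of each vertex has at most $D$ elements;
- the closed neighbourhood $H[X]$ of every set $X$ with $|X|\le M/4$ has at least $2|X|$ elements.

A suitable fixed power of a bounded-degree expander is such a graph.

The vertices of $H$ are called *cells*. Each cell has a *selector* of $\ell\ge1$ variables, and a *block* of $m$ variables for each $b\in\{0,1\}^\ell$. Let $\psi_{u,b}$ state that the selector of cell $u$ equals $b$ and that at most 40% of the variables in block $b$ of $u$ are 0. For all $u$ and $b$, the goals are

$$
\neg\psi_{u,b}\qquad\text{and}\qquad\neg(\psi_{u,b}\wedge\neg y),
$$

where $y$ ranges over the block variables of the cells in $H[\{u\}]$, except those in block $b$ of $u$. There are at least as many goals as variables. After adding variables on which no goal depends, we give each agent one variable and one goal.

By Hoeffding's inequality, each goal fails with probability at most $e^{-m/50}$. A cell has at most $2D4^\ell m$ goals, and goals can overlap only if their cells are within distance 2 in $H$. So we have an

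$$
\big(e^{-m/50},\ 2D^34^\ell m\big)\text{-game}. \tag{6}
$$

Call $u$ *active* if some $\psi_{u,b}$ holds, and say that this block $b$ *burns*. Call $u$ *supported* if some cell in $H[\{u\}]$ is active, and *full* if all its block variables are 1. In a supported cell, the losing variables are exactly:

- all block variables with value 0, and
- if the cell is active, the variables of its selector and of its burning block.

This description refers only to the cell itself. The *supported run* of a cell, from a given state of its agents, is the process in which they receive this feedback in every round.

In the memoryless case put $\beta=\beta_0$ and $\beta'=\beta_1$, and assume for now that $\beta>0$. In the restless case put $\beta=\gamma$ and $\beta'=1$. Let $T=\lceil3/\beta\rceil\le4/\beta$.

**Lemma 4.2**
*For every $\delta>0$ there are $\ell$ and $m_0$, depending only on $\delta$ in the memoryless case and on $\delta$ and $\gamma$ in the restless case, with the following property. For $m\ge m_0$ and any initial state, with probability at least $1-\delta$ the supported run is active in rounds $T,\dots,2T-1$, and also in rounds $0,\dots,T-1$ if the cell starts full.*

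*Proof.* Let $Z_t^b$ be the fraction of zeros in block $b$ in round $t$. Given the past, the expectation of $Z_{t+1}^b$ is at most

$$
(1-\beta)Z_t^b+\beta'\,\mathbf 1[b\text{ burns in round }t].
$$

The deviations of $Z_{t+1}^b$ from its conditional expectation are martingale differences. Their variances are at most $\beta/m$ in the memoryless case and $1/m$ in the restless case. Over $2T$ rounds these sum to at most $8/m$ and $8/(\gamma m)$, respectively.

For any fixed $\ell$ and large enough $m$, Kolmogorov's maximal inequality shows that, with probability at least $1-\delta/2$, all partial sums of these deviations have absolute value at most $0.02$, for all $2^\ell$ blocks. On this event, iteration and summation by parts give, for $t<2T$,

$$
Z_t^b\le(1-\beta)^tZ_0^b+0.04+\beta'\sum_{t'<t:\ b\text{ burns in }t'}(1-\beta)^{t-1-t'}. \tag{7}
$$

Let $c_j$ be the value of the selector after $j$ active rounds. The selector does not change in other rounds. If round $t$ is preceded by $j$ active rounds, the last term of (7) for the selected block is at most

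$$
Y_j=\beta'\sum_{i<j}\mathbf 1[c_i=c_j]\,(1-\beta)^{j-1-i}.
$$

The first term of (7) is at most $e^{-3}<0.05$ for $t\ge T$, and is zero if the cell starts full. It therefore suffices to choose $\ell$ so that, with probability at least $1-\delta/2$, we have $Y_j\le0.3$ for all $j<2T$.

*Restless rules.* After an active round, the selector takes any given value with conditional probability at most $(1-\gamma)^\ell$. Except with probability $(2T)^2(1-\gamma)^\ell$, no value repeats and all $Y_j$ are zero. This error is at most $\delta/2$ for large $\ell$.

*Memoryless rules.* If $\beta_1\le\beta/10$, then $Y_j\le0.1$ always. So suppose $\beta_1>\beta/10$, and extend $(c_j)$ by further independent steps if necessary. Its coordinates are independent two-state Markov chains, with second eigenvalue $\lambda=1-\beta-\beta_1$ and both stationary probabilities at least $1/11$. Hence

$$
P(c_{i+k}=c_i)\le\big(1-(1-\lambda^k)/11\big)^\ell .
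$$

Call a lag $k\ge1$ *short* if $\lambda^k>0.9$. The weights $\beta(1-\beta)^{k-1}$ of the short lags sum to at most $0.1$. Indeed, if $\lambda\ge0$, every short lag has $(1-\beta)^k>0.9$. If $\lambda<0$, short lags are even and exist only when $\beta\ge|\lambda|>0.9$, so their total weight is at most $1-\beta<0.1$.

Put $\theta=109/110$. The other lags contribute at most $\theta^\ell$ to the expectation of $Y_j$. By Markov's inequality, $P(Y_j>0.2)\le10\theta^\ell$.

Along successive visits to one selector value, $Y_j$ starts at 0 and increases by at most $\beta$ per visit. So if some $Y_j$ with $j<2T$ exceeds $0.3$, then at least $0.1/\beta$ indices $j<2T$ have $Y_j>0.2$. The expected number of such indices is at most $80\theta^\ell/\beta$. The probability is therefore at most $800\theta^\ell$, which is at most $\delta/2$ for large $\ell$, whatever $\beta_0$ and $\beta_1$ are. □

**Theorem 4.3**
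*Consider memoryless or $\gamma$-restless win-stay one-bit rules, started from a uniformly random profile. There are constants $c>0$ and $d_0$, absolute in the first case and depending only on $\gamma$ in the second, such that the following holds. For every $d\ge d_0$ there is an $a>0$ and, for infinitely many $n$, a $(2^{-cd},d)$-game with $n$ agents and one variable per agent in which, with probability at least $1-2^{-an}$, no solution is played during the first $2^{an}$ rounds.*

*The constant $a$ does not depend on $\beta_0$ and $\beta_1$, which may therefore be tuned to $n$ and $d$.*

*Proof.* Apply Lemma 4.2 with $\delta=4^{-D^2-1}$, and take $m=\lfloor d/(2D^34^\ell)\rfloor$. For large $d$ we have $m\ge m_0$, and by (6) the game has the required parameters.

A cell starts full with probability $\eta=2^{-m2^\ell}$. Put $s=\lfloor\eta M/4\rfloor$. By Chernoff's bound, except with probability $e^{-\eta M/8}$ there is a set $F$ of $2s$ initially full cells. If $\beta=0$, these cells remain active forever and we are done. So let $\beta>0$.

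*Epoch* $j$ consists of rounds $jT,\dots,(j+1)T-1$. A cell is *alive* in an epoch if it is active in all its rounds. For each cell $u$ and each $j$, start the supported run from the actual state of $u$ in round $jT$, using its agents' actual subsequent coin tosses. Say that $(u,j)$ *fails* if this run violates the conclusion of Lemma 4.2. Given the history up to round $jT$, these failures are independent for different cells, and each has probability at most $\delta$.

The supported run agrees with actual play for as long as the cell is supported, and an active cell supports itself. Hence, if $(u,j)$ does not fail and some cell in $H[\{u\}]$ is alive in epoch $j$, then $u$ is alive in epoch $j+1$. Likewise, $u\in F$ is alive in epoch 0 unless $(u,0)$ fails.

Using a fixed order of the cells, let $C_0$ consist of the first $s$ cells $u\in F$ for which $(u,0)$ does not fail. Let $C_{j+1}$ consist of the first $s$ cells $u\in H[C_j]$ for which $(u,j)$ does not fail. As long as these choices are possible, all cells in $C_j$ are alive in epoch $j$. Each choice is made from at least $2s$ candidates.

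Put $Q_0=Q_1=H[H[F]]$, and $Q_j=H[H[C_{j-1}]]$ for $j\ge2$. The set $Q_j$ contains every candidate $u$ for which $(u,j)$ is examined, and has at most $2D^2s$ elements. It is determined by the history up to round $jT$, because for $j\ge2$ the set $C_{j-1}$ depends only on $F$ and on pairs $(u,j')$ with $j'\le j-2$. So the probability that $(u,j)$ fails for at least $s$ cells of $Q_j$ is at most

$$
2^{2D^2s}\delta^s=4^{-s}.
$$

By a union bound, except with probability $e^{-\eta M/8}+2^{-s}$, some cell is active in every round of the first $2^s$ epochs. No solution is played in these rounds. For fixed $d$ both $s$ and $n$ are of order $M$, so the theorem follows for small enough $a$ and large $M$. □

For large $d$ we have $2^{-cd}(2d)^{10}\le1$. These games then have solutions, and LSWS finds one in $O(d^3\log n)$ rounds with high probability. Together, Proposition 4.1 and Theorem 4.3 show that the condition needed by memoryless win-stay rules is $p\le2^{-\Theta(d)}$.

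## 5 RELATED WORK

The setting and the success function come from (De Clercq et al., 2014). Our rule is private in their sense: no goal is ever communicated. We do not claim that nothing can be inferred from the feedback. Theorem 4.3 covers probabilistic shifting on the success bit with any common shift probability. It does not cover their particular version of WSLpS, which samples neighbours and lets the shift probability depend on how many of them are satisfied.

The closest work is (Duffy et al., 2013), which uses exactly our feedback. Their Communication-Free Learning algorithm solves every satisfiable instance, with an upper bound of $\exp(O(n^2))$ rounds for $n$ variables and fixed parameters. On Boolean variables it is win-stay and $\gamma$-restless, with $\gamma$ determined by its parameters, so Theorem 4.3 applies to it. WSLR is a special case, studied for slot assignment in (Barcelo et al., 2012). Duffy et al. require a solver to stay at the first solution it plays. LSWS gives up this requirement until its last phase has ended. Fast rules based on conflict detection are known for graph colouring (Motskin et al., 2009). We know of no earlier subexponential bound in this model for arbitrary goals under a condition polynomial in $d$.

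Moser and Tardos (2010) made the Local Lemma constructive. Their parallel algorithm resamples a maximal independent set of failed constraints. WSLR is that algorithm with the selection of an independent set omitted, and Theorem 4.3 shows that no polynomial condition makes this omission safe. With messages between constraints, $O(\log n)$ rounds suffice when $epd^2$ is bounded away from 1 from below (Chung et al., 2017), and $\mathrm{poly}(\log\log n)$ rounds suffice when $pd^{1000}<1$ (Flin et al., 2026). In these algorithms the nodes know their constraints and can address their neighbours.

Several ingredients of our proofs are borrowed. The table of strategies drawn in advance is due to Moser and Tardos, and counting sparse connected sets of independent events goes back to (Beck, 1991) and (Alon, 1991). Enlarging the resampled set to remove bias is the idea behind partial rejection sampling (Guo et al., 2019), where the enlargement is computed from the constraints. The difficulty of having $2^d$ local resampling patterns is also addressed in (Ghaffari et al., 2018; Davies, 2023; Flin et al., 2026), again with known constraints. What is new here is the use of paired control and test rounds to find the enlargement from one bit, together with the counting argument of Lemma 3.2.

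The proof of Theorem 4.3 follows the block method for particle systems (Durrett, 1995). Slow convergence of win-stay lose-shift is known for the iterated prisoner's dilemma on certain graphs (Dyer et al., 2002; Mossel and Roch, 2007), where losing is common under random play. Finally, Marden et al. (2014) reach efficient profiles in much more general games using payoffs alone. Their guarantee is stochastic stability, which does not bound the time required.

## 6 CONCLUSION

When $p(2d)^{10}\le1$, one anonymous bit per round lets synchronized agents with bounds on $d$ and $n$ reach a Pareto optimal PNE in logarithmically many rounds for fixed $d$. Memoryless and restless win-stay rules on the same bit can take exponential time on games satisfying this condition.

Three questions remain open. The first is whether the exponent 10 can be lowered to 1, as in the Local Lemma itself. The second is whether the common clock can be removed. The third is whether some win-stay rule with memory, necessarily one that is not restless, is fast under a polynomial condition.

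## REFERENCES

Alon, N. (1991). A parallel algorithmic version of the local lemma. *Random Structures and Algorithms*, 2(4):367–378.

Barcelo, J., Garcia, N., Faridi, A., Oechsner, S., and Bellalta, B. (2012). Modelling a decentralized constraint satisfaction solver for collision-free channel access. arXiv:1210.3598.

Beck, J. (1991). An algorithmic approach to the Lovász local lemma I. *Random Structures and Algorithms*, 2(4):343–365.

Bonzon, E., Lagasquie-Schiex, M.-C., Lang, J., and Zanuttini, B. (2006). Boolean games revisited. In *Proc. ECAI '06*, pages 265–269.

Chung, K.-M., Pettie, S., and Su, H.-H. (2017). Distributed algorithms for the Lovász local lemma and graph coloring. *Distributed Computing*, 30:261–280.

Davies, P. (2023). Improved distributed algorithms for the Lovász local lemma and edge coloring. In *Proc. SODA '23*.

De Clercq, S., Bauters, K., Schockaert, S., Mihaylov, M., De Cock, M., and Nowé, A. (2014). Decentralized computation of Pareto optimal pure Nash equilibria of Boolean games with privacy concerns. In *Proc. ICAART '14*.

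Duffy, K. R., Bordenave, C., and Leith, D. J. (2013). Decentralized constraint satisfaction. *IEEE/ACM Transactions on Networking*, 21(4). arXiv:1103.3240.

Durrett, R. (1995). Ten lectures on particle systems. In *Lectures on Probability Theory*, volume 1608 of LNM. Springer.

Dyer, M., Goldberg, L. A., Greenhill, C., Istrate, G., and Jerrum, M. (2002). Convergence of the iterated prisoner's dilemma game. *Combinatorics, Probability and Computing*, 11:135–147.

Erdős, P. and Lovász, L. (1975). Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, pages 609–627. North-Holland.

Flin, M., Ghaffari, M., Halldórsson, M. M., Maus, Y., and Nolin, A. (2026). LOCAL LLL in poly(log log n) rounds. arXiv:2610.17133.

Ghaffari, M., Harris, D. G., and Kuhn, F. (2018). On derandomizing local distributed algorithms. In *Proc. FOCS '18*.

Guo, H., Jerrum, M., and Liu, J. (2019). Uniform sampling through the Lovász local lemma. *Journal of the ACM*, 66(3).

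Harrenstein, P., van der Hoek, W., Meyer, J.-J., and Witteveen, C. (2001). Boolean games. In *Proc. TARK '01*, pages 287–298.

Hoory, S., Linial, N., and Wigderson, A. (2006). Expander graphs and their applications. *Bulletin of the AMS*, 43(4):439–561.

Marden, J. R., Young, H. P., and Pao, L. Y. (2014). Achieving Pareto optimality through distributed learning. *SIAM Journal on Control and Optimization*, 52(5).

Moser, R. A. and Tardos, G. (2010). A constructive proof of the general Lovász local lemma. *Journal of the ACM*, 57(2).

Mossel, E. and Roch, S. (2007). Slow emergence of cooperation for win-stay lose-shift on trees. *Machine Learning*, 67:7–22.

Motskin, A., Roughgarden, T., Skraba, P., and Guibas, L. (2009). Lightweight coloring and desynchronization for networks. In *Proc. INFOCOM '09*.
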